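# When Markets Favor Bayes over Maximum Likelihood: Curvature in Logit and Probit Models with Bounded Endogenous Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents with a common discount factor trade in dynamically complete markets. States follow a logit, probit or similar log-concave model whose regressors are bounded, but otherwise arbitrary, functions of the past. The coefficients lie on a closed, connected, smooth surface. It is shown that Maximum Likelihood agents survive, for almost all coefficients, against all opponents and for all such regressors, if and only if the surface is flat. On a curved surface they survive, in the same sense, if information accumulates in every direction at least at the rate $t^{1/2+\varepsilon}$. At the rate $t^{1/2}$ they can be driven out by Bayesian agents, although their estimator is consistent and asymptotically efficient.

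## 1. Introduction

Complete markets move wealth toward the agents whose beliefs give high probability to what actually happens. A method of estimation therefore keeps its users in the market only if no rival method fits the data unboundedly better. Does Maximum Likelihood pass this test?

For Bayesian methods the answer is general. An agent whose prior has a positive density survives against any opponents, for almost all parameters (Sandroni (2001) and Blume and Easley (2006); see also Dawid (1984) and Ploberger and Phillips (2003)). Nothing is assumed about the dynamics of the data.

For Maximum Likelihood, Sandroni (2001) offers examples in both directions. He conjectures that Maximum Likelihood agents survive under conditions like those that make their estimator efficient, and that they are driven out in some non-regular cases. The classical conditions concern data that arrive steadily and are informative about every parameter. Economic data need not be like this. Prices and policies respond to earlier observations, so some combinations of parameters may be learned quickly, others slowly, and others never.

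This paper determines when Maximum Likelihood has the same guarantee as Bayes in a standard class of models. The probabilities of the states are given by a logit, a probit or a similar log-concave function of an index $X_t\theta$. The regressors $X_t$ are bounded and depend on the past in any way. I call the rule that generates them an *environment*. The coefficients $\theta$ are known to lie on a smooth surface, which is flat when the restrictions on them are linear or absent. There are three main results.

First, in a flat model, Maximum Likelihood agents survive in *every* environment, against any opponents, for almost all parameters. No stationarity, ergodicity or identification is required, and the estimator need not be consistent. Moreover, the loss of likelihood relative to any opponent is bounded in probability, uniformly over environments and over time.

Second, in a curved model, they survive for almost all parameters if the smallest eigenvalue of $\sum_{s\le t}X_s'X_s$ grows at least like $t^{1/2+\varepsilon}$. This confirms Sandroni's conjecture for regular i.i.d. and Markov models with finitely many states and positive probabilities.

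Third, for *every* curved model there is an environment in which this eigenvalue grows at least like $t^{1/2}$ and Bayesian agents drive Maximum Likelihood agents out, at almost all points where the surface bends. In this environment the Maximum Likelihood estimator is strongly consistent and asymptotically efficient at every parameter. So the exponent $1/2$ is sharp, and efficiency does not secure survival even in a fixed smooth model with one parameter.

The statistical property behind survival is Dawid's (1984) prequential efficiency. Skouras and Dawid (1999) study it for forecasts that plug in an estimate, and the plan of comparing such forecasts with Bayesian forecasts comes from this literature. The cumulative losses of plug-in forecasts have been computed by Wei (1992) for least squares and by Grünwald and de Rooij (2005) for one-parameter exponential families with i.i.d. data. Flynn, Larsson and Ramdas (2027) compare the exponential growth rates of mixtures and plug-in rules. The role of curvature in second-order efficiency is due to Efron (1975).

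The closest precedent for a result without conditions on the regressors is Sternby's (1977) analysis of least squares (see also Kumar (1990)). With Gaussian errors, least squares *is* a posterior mean, so it inherits the almost-everywhere properties of Bayes. No such identity holds in logit or probit models. There, the standard theorem on strong consistency with endogenous regressors requires the smallest eigenvalue to outgrow the logarithm of the largest (Chen, Hu and Ying (1999), following Lai and Wei (1982)). The main step of this paper is a substitute for the Gaussian identity. The posterior mode and the posterior mean differ, but the effect of this difference on the forecasts is square summable, whatever the bounded regressors do.

Section 2 describes the model and section 3 collects the known tools. Sections 4 and 5 treat flat and curved models. Section 6 lists open questions and section 7 concludes. Proofs are in the Appendix.

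## 2. The Uncertainty

In each period $t\ge1$ a state $y_t\in T=\{1,\dots,L\}$, $L\ge2$, is observed. Let $\Im_t$ be the $\sigma$-algebra on $T^\infty$ generated by the first $t$ states. An *empirical model* is a probability measure $Q$ on $T^\infty$ that gives positive probability to every finite history. Let $Q_t$ be the probability that $Q$ gives to the first $t$ realized states, and let $g_t^Q\in\Delta(T)$ be its forecast for period $t+1$. Vectors have the Euclidean norm $|\cdot|$ and matrices have the operator norm $\|\cdot\|$.

An *environment* is a sequence of $m\times N$ matrices $X_t$ such that $X_t$ is $\Im_{t-1}$-measurable and $\|X_t\|\le1$. Given $\theta\in\Re^N$, the process $P^\theta$ is defined by

$$P^\theta(y_t=j\mid\Im_{t-1})=p_j(X_t\theta).$$

The link $p:\Re^m\to\Delta(T)$ is known. Throughout, I assume that each $\varphi_j=-\log p_j$ is *regular*: it is three times continuously differentiable, its second and third derivatives are bounded, and its Hessian is everywhere positive definite. The multinomial logit and the binary probit satisfy this assumption.

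The parameter space $\Theta\subset\Re^N$ is an embedded $C^2$ submanifold, without boundary, of dimension $k\ge1$. "Almost all $\theta$" refers to its $k$-dimensional surface measure. The model is *flat* if $\Theta$ is an affine subspace, for example $\Re^N$.

A *Bayesian model* is a mixture $P^B=\int P^\theta\,\nu(d\theta)$, where the prior $\nu$ has a strictly positive density on $\Theta$.

Let

$$\ell_t(\theta)=\ell_0(\theta)+\sum_{s=1}^t\varphi_{y_s}(X_s\theta).$$

The function $\ell_0$ is minus the log likelihood of data collected before trade begins. As in Sandroni (2001), these data keep the early forecasts away from zero. I assume only that $\ell_0:\Re^N\to\Re$ is regular and tends to infinity with $|\theta|$, so a ridge penalty is also allowed.

A *Maximum Likelihood estimator* $\hat\theta_t$ minimizes $\ell_t$ on the closure of $\Theta$. The *Maximum Likelihood model* $P^{ML}$ has forecasts $p(X_{t+1}\hat\theta_t)$. If there are several minimizers, any average of their forecasts may be used.

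The accumulated information is measured by

$$H_t=I+\sum_{s=1}^tX_s'X_s .$$

Let $\lambda_t$ be the smallest eigenvalue of $H_t$.

### 2.1. The Economy

The economy is that of Sandroni (2001, section 2.1). Finitely many agents own and trade long-lived assets whose dividends are bounded away from zero and infinity. Markets are dynamically complete. Agent $i$ maximizes expected discounted utility under an empirical model $P^i$. The discount factor is common. Period utilities are strictly increasing, strictly concave and continuously differentiable, with infinite marginal utility at zero. In equilibrium, agents optimize and markets clear. The economy enters the analysis only through lemma 1.

## 3. Basic Concepts

**Definition 1.** An agent *is driven out of the market* on a path if his wealth tends to zero on that path. Otherwise he *survives*.

**Lemma 1.** *In every equilibrium and on every path, agent $i$ is driven out if $P^i_t/P^j_t\to0$ for some agent $j$. He survives if $\inf_tP^i_t/P^j_t>0$ for every agent $j$.*

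**Proof:** See Sandroni (2000, lemma 2) and Sandroni (2001, lemma 1). ∎

**Definition 2.** An empirical model $P$ is *prequentially efficient* in an environment if, for every empirical model $Q$,

$$\inf_tP_t/Q_t>0\qquad P^\theta\text{-a.s., for almost all }\theta\in\Theta.$$

By lemma 1, an agent with such beliefs survives against any opponents, almost surely, for almost all parameters.

**Lemma 2** (Dawid (1984)). *Bayesian models are prequentially efficient in every environment.*

**Proof:** Under $P^B$, the ratio $Q_t/P^B_t$ is a positive martingale, so it is almost surely bounded. A $P^B$-null set is $P^\theta$-null for almost all $\theta$. ∎

The next lemma relates likelihood ratios to forecasts. It is due to Kabanov, Liptser and Shiryaev (1977). For two empirical models $P$ and $Q$, let $\rho_t=\sum_j\big(g^P_t(j)\,g^Q_t(j)\big)^{1/2}$. Since $2(1-\rho_t)=\sum_j\big(g^P_t(j)^{1/2}-g^Q_t(j)^{1/2}\big)^2$,

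$$\frac{|g^P_t-g^Q_t|^2}{8}\le1-\rho_t\le\frac{|g^P_t-g^Q_t|^2}{2\min_jg^Q_t(j)}.\tag{3.1}$$

**Lemma 3.** *$P$-almost surely, $Q_t/P_t$ has a finite limit, and this limit is positive if and only if $\sum_t(1-\rho_t)<\infty$.*

**Proof:** See Appendix.

## 4. Flat Models

**Proposition 1.** *Assume that the model is flat. Then $P^{ML}$ is prequentially efficient in every environment. Moreover, for every prior $\nu$ with a positive density and every $\varepsilon>0$, there is $\delta>0$ such that, in every environment and for every empirical model $Q$,*

$$P^B\Big(P^{ML}_t\ge\delta\,Q_t\ \text{ for all }t\Big)\ge1-\varepsilon.\tag{4.1}$$

**Proof:** See Appendix.

**Corollary 1.** *Assume that the model is flat. In every environment and every equilibrium, whatever the beliefs of the other agents, a Maximum Likelihood agent survives $P^\theta$-almost surely, for almost all $\theta$.*

The idea is as follows. The Maximum Likelihood estimator is the mode of a posterior. The Bayesian forecast is, to first order, the forecast at the mean of this posterior. By lemma 3, it is enough to show that the gap between mode and mean, multiplied by the next regressor, is square summable.

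The gap need not tend to zero, and the next regressor may be aimed directly at it. Knowing that the gap is at most of the order of a posterior standard deviation is not enough, because this leaves a sum of order $\log t$.

Instead, the gap is divided among the past observations. Let $h_s$ be the leverage of observation $s$, which is of the order of the posterior variance of its index when it arrives. This observation skews the posterior by an amount of order $h_s$, in a direction determined by its own regressor. Each later regressor that is exposed to this skewness also supplies information that reduces it. As a result, the effects of observation $s$ on *all* later forecasts form a sequence whose Euclidean norm is of order $h_s^{3/2}$. With bounded regressors, $\sum h_s$ may diverge, but $\sum h_s^{3/2}$ cannot.

The first steps of the proof also extend Sternby's (1977) theorem from Gaussian regression to the present models.

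**Proposition 2.** *Assume that $\Theta=\Re^N$. In every environment, for almost all $\theta$, $\hat\theta_t\to\theta$ $P^\theta$-almost surely on the event $\{\lambda_t\to\infty\}$.*

**Proof:** See Appendix.

So, if a null set of parameters is excluded, the logarithmic growth condition of Chen, Hu and Ying (1999) is not needed in these models.

**Remark 1.** In proposition 1, the bound on the regressors cannot be replaced by any bound that tends to infinity. Consider the binary logit with $\Theta=\{(u,1):u\in\Re\}$ and fix a Bayesian model. A suitable regressor produces the index $M(u-\hat u_t)+b$, where $b=\pm1$. The Maximum Likelihood forecast is $e^b/(1+e^b)$. As $M\to\infty$, the Bayesian forecast tends to the posterior probability of $\{u>\hat u_t\}$, which does not depend on $b$. Hence some $b$ and $M$ make the forecasts differ by more than $0.2$. Set the regressor to zero until the bound permits this choice, make the choice, and repeat. By (3.1) and lemma 3, $P^{ML}_t/P^B_t\to0$ almost surely, for almost all parameters.

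## 5. Curved Models

Economic theories often impose nonlinear restrictions on coefficients. Let $\Phi$ be a $C^2$ parametrization of $\Theta$ near $\theta=\Phi(0)$. The point $\theta$ is *curved* if, for some $u$, the vector $D^2\Phi(0)(u,u)$ is not tangent to $\Theta$ at $\theta$. That is, the second fundamental form does not vanish at $\theta$. The curved points form an open subset of $\Theta$.

### 5.1. Survival

Curvature is harmless if no direction is learned too slowly.

**Proposition 3.** *In every environment, for every empirical model $Q$ and almost all $\theta\in\Theta$, $\inf_tP^{ML}_t/Q_t>0$ $P^\theta$-almost surely on the event*

$$\liminf_{t\to\infty}\frac{\log\lambda_t}{\log t}>\frac12.\tag{5.1}$$

**Proof:** See Appendix.

Any i.i.d. process with positive probabilities is a multinomial logit with $X_t=I$. Any Markov chain of finite order with positive transition probabilities is a multinomial logit in which $X_t$ selects the coefficients attached to the most recent states. In both cases $\lambda_t$ grows linearly, almost surely. The assumption on $\ell_0$ holds if every state, or every transition, appears in the initial data.

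**Corollary 2.** *Consider a family of i.i.d. processes, or of Markov chains of a fixed order, whose probabilities are positive and form a $C^2$ submanifold. In every equilibrium, a Maximum Likelihood agent survives $P^\theta$-almost surely, for almost all $\theta$.*

### 5.2. Extinction

The estimator is *asymptotically efficient* at $\theta$ if two conditions hold. The family is locally asymptotically normal at $\theta$ at the rate $\sqrt t$. And $\sqrt t(\hat\theta_t-\theta)$ converges in distribution to the centered normal law on the tangent space whose covariance is the inverse of the Fisher information.

**Proposition 4.** *For every link $p$, function $\ell_0$ and parameter space $\Theta$ as in section 2, there is an environment with the following properties.*

*(i) For some $c>0$, $\lambda_t\ge c\sqrt t$ for all $t$, on every path.*

*(ii) At every $\theta\in\Theta$, the estimator $\hat\theta_t$ is strongly consistent and asymptotically efficient.*

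*(iii) For every Bayesian model $P^B$ and almost all curved $\theta$,*

$$P^{ML}_t/P^B_t\to0\qquad P^\theta\text{-a.s.}$$

**Proof:** See Appendix.

**Corollary 3.** *Consider the environment of proposition 4 and assume that there is a Bayesian agent. In every equilibrium, a Maximum Likelihood agent is driven out of the market $P^\theta$-almost surely, for almost all curved $\theta$.*

**Example 1.** Consider the binary logit with coefficients $(u,u^2)$, $u\in\Re$. Every point is curved. Let $\hat u$ be the current estimate. A regressor proportional to $(-2\hat u,1)$ is orthogonal to the parabola at the estimate. Its index is proportional to $(u-\hat u)^2-\hat u^2$, so it is hedged, to first order, against estimation error.

A long run of such regressors reveals the size of the estimation error but not its sign. The likelihood may then have two peaks of similar height. When ordinary regressors return, the Bayesian averages over both peaks, while the Maximum Likelihood agent bets on the higher one. The disagreement is of order $n^{-1/2}$ and lasts for a number of periods of order $n$, where $n$ is the size of the sample behind $\hat u$. So the stakes do not shrink as $n$ grows. These episodes can be rare enough to leave the limit distribution of the estimator unchanged and still occur infinitely often.

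The example also explains the exponent. After $n$ ordinary observations the squared error is of order $1/n$. Detecting it takes $t\approx n^2$ hedged observations, and then $\lambda_t\approx\sqrt t$.

### 5.3. The Characterization

**Proposition 5.** *Assume that $\Theta$ is connected and is a closed subset of $\Re^N$. The Maximum Likelihood model is prequentially efficient in every environment if and only if the model is flat.*

**Proof:** Sufficiency is proposition 1. Conversely, if there is a curved point, then the curved points have positive measure and proposition 4 applies. If there is none, the projection on the tangent space has derivative zero, so it is constant. Then $\Theta$ is an open subset of an affine subspace. Being closed, it is the whole subspace. ∎

## 6. Extensions

Log-concavity is used in proposition 1 to keep the estimator within the bulk of the posterior. I do not know whether the result holds for all smooth links, or when the coefficients are subject to inequality constraints.

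The environment in proposition 4 reacts to the current estimate. It would be useful to know whether curvature can eliminate Maximum Likelihood agents, on a set of parameters of positive measure, when the regressors are fixed in advance.

Propositions 3 and 4 identify the critical exponent. They do not settle intermediate rates such as $\lambda_t\approx\sqrt t\log t$.

## 7. Conclusion

In log-concave index models with bounded regressors and linear restrictions, Maximum Likelihood agents survive for almost all parameters, however the regressors respond to the past. Under nonlinear restrictions they keep this guarantee when every direction is learned at a rate of at least $t^{1/2+\varepsilon}$. At the rate $t^{1/2}$, any amount of curvature allows an environment in which Bayesian agents drive them out, while their estimator remains consistent and efficient.

## 8. Appendix

**Proof of lemma 3:** Let $Z_t=(Q_t/P_t)^{1/2}$. Under $P$, both $Z_t^2$ and $Z_t/\prod_{s<t}\rho_s$ are positive martingales, so they have finite limits. If $\sum(1-\rho_t)=\infty$, the product tends to zero and so does $Z_t$.

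For the converse, fix $n$ and $\delta\in(0,1)$. Let $\sigma_n$ be the first $t\ge n$ with $\rho_n\cdots\rho_t<1-\delta$. For $t\ge n$, the variable $Y_t=Z_{t\wedge\sigma_n}/Z_n$ satisfies $EY_t\ge1-\delta$ and $EY_t^2=1$. Hence its limit $Y$ satisfies $EY\ge1-\delta$ and $EY^2\le1$. By the Cauchy–Schwarz inequality, $P(Y=0)\le2\delta$. So $P(\sigma_n=\infty,\ Z_t\to0)\le2\delta$. The events $\{\sigma_n=\infty\}$ increase to $\{\sum(1-\rho_t)<\infty\}$. Let $n\to\infty$ and then $\delta\to0$. ∎

The following notation is used below. Put $X_0=I$, $f_0=\ell_0$, and $f_s=\varphi_{y_s}$ for $s\ge1$, so that $\ell_t(\theta)=\sum_{s=0}^tf_s(X_s\theta)$. Let

$$|v|_t=(v'H_tv)^{1/2},\qquad h_0=1,\qquad h_s=\|X_sH_{s-1}^{-1}X_s'\|\le1\quad(s\ge1).$$

Then

$$|v|\le|v|_t\qquad\text{and}\qquad|X_sv|^2\le h_s|v|_t^2\quad\text{for }0\le s\le t+1.\tag{8.1}$$

The letters $c$ and $C$ denote positive constants that may change from line to line. Since $p$ is bounded and $C^2$, for $\eta$ in a bounded set and all $z$,

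$$|p(\eta+z)-p(\eta)-Dp(\eta)z|\le C|z|^2.\tag{8.2}$$

In each proof I choose a measure $\mu$ on $\Theta$ and let $P^0$ be the Bayesian model whose prior is proportional to $e^{-\ell_0}\mu$. Its posterior is proportional to $e^{-\ell_t}\mu$, and $E_t$ denotes the posterior expectation. Let $\Delta_t$ be the forecast of $P^0$ for period $t+1$ minus that of $P^{ML}$.

The next lemma is a form of the elliptical potential argument (see Lai and Wei (1982) and Lattimore and Szepesvári (2020, chapter 19)).

**Lemma 4.** *On every path, $\sum_{s=1}^th_s\le2N\log(1+t)$ and $\sum_{s\ge0}h_s^{3/2}\le C$, where $C$ depends only on $N$.*

**Proof:** Let $S$ be any set of $n$ periods. Start from $I$ and add the matrices $X_s'X_s$, $s\in S$, in chronological order. The partial sum before $s$ is at most $H_{s-1}$, so adding $X_s'X_s$ multiplies the determinant by at least $1+h_s\ge e^{h_s/2}$. The final determinant is at most $(1+n)^N$. Hence $\sum_{s\in S}h_s\le2N\log(1+n)$.

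This gives the first claim. It also shows that the $n$-th largest of $h_1,\dots,h_t$ is at most $2N\log(1+n)/n$, which gives the second. ∎

**Proof of proposition 1:** Write $\Theta=\theta_0+U\Re^k$ with $U'U=I$, and use the coordinates of $\Re^k$. For $s\ge1$, this replaces $X_s$ by $X_sU$ and $f_s$ by $\varphi_{y_s}(X_s\theta_0+\cdot)$. It replaces $f_0$ by $\ell_0(\theta_0+U\cdot)$ and $X_0$ by the identity of $\Re^k$. Define $H_t$ and $h_s$ with the new matrices.

The new functions $f_s$ have bounded second and third derivatives, and their Hessians are bounded below on every ball. These bounds are uniform over periods, paths and environments. No constant in this proof depends on the environment.

Let $\mu$ be Lebesgue measure. The function $\ell_0$ is convex and tends to infinity, so it grows at least linearly and the prior has all moments. Let $E$ be the expectation under the joint law of $\theta$ and the path.

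*Step 1. The estimator is bounded with high probability.* By convexity, $\ell_t((\hat\theta_t+\theta)/2)\le\ell_t(\theta)$. A change of variables then gives

$$E_t|\theta|\ge2^{-k}E_t\big|(\hat\theta_t+\theta)/2\big|\ge2^{-k-1}\big(|\hat\theta_t|-E_t|\theta|\big).$$

So $|\hat\theta_t|\le(2^{k+1}+1)E_t|\theta|$. Since $E_t|\theta|$ is a nonnegative martingale, there is $C_0$ such that, for all $R$,

$$P^0\big(\sup_t|\hat\theta_t|>R\big)\le C_0/R.\tag{8.3}$$

Fix $R$ and let $G_t=\{|\hat\theta_t|\le R\}$. Constants may now depend on $R$.

*Step 2. The spread of the posterior.* On $G_t$, the function $\ell_t(\hat\theta_t+v)-\ell_t(\hat\theta_t)$ is at most $C|v|_t^2$ for all $v$. It is at least $c|v|_t^2$ when $|v|_t\le1$, because then $|v|\le1$. By convexity, it is at least $c(|v|_t-1)$ for all $v$. Substituting $u=H_t^{1/2}v$,

$$E_t|\theta-\hat\theta_t|_t^2\le\frac{\int|u|^2e^{-c(|u|-1)}\,du}{\int e^{-C|u|^2}\,du}\le C\qquad\text{on }G_t.\tag{8.4}$$

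Hence there is a constant $K$ such that, on $G_t$, the ellipsoid $B_t=\{\vartheta:|\vartheta-\hat\theta_t|_t\le K\}$ has posterior probability at least $1/2$. It lies in the ball of radius $R+K$ around zero.

Let $b_t=E_t\theta-\hat\theta_t$. By (8.1), (8.2) and (8.4),

$$|\Delta_t|\le C|X_{t+1}b_t|+Ch_{t+1}\qquad\text{on }G_t.\tag{8.5}$$

*Step 3. Dividing the gap among the observations.* For $\vartheta\in\Re^k$, let

$$J_t(\vartheta)=\sum_{s=0}^tX_s'\,\nabla^2f_s(X_s\vartheta)\,X_s,\qquad A_t(\vartheta)=\sum_{s=0}^th_s\,\|X_{t+1}J_t(\vartheta)^{-1}X_s'\|.$$

Both are $\Im_t$-measurable. Put $v=\theta-\hat\theta_t$. The third derivatives are bounded, so

$$\nabla f_s(X_s\theta)-\nabla f_s(X_s\hat\theta_t)=\nabla^2f_s(X_s\vartheta)X_sv+\zeta_s,$$

where, by (8.1),

$$|\zeta_s|\le C|X_sv|\big(|X_sv|+|X_s(\vartheta-\hat\theta_t)|\big)\le Ch_s|v|_t\big(|v|_t+|\vartheta-\hat\theta_t|_t\big).$$

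Multiply by $X_s'$, sum over $s\le t$, and integrate $\theta$ against the posterior, with $\vartheta$ held fixed. The left side vanishes. Indeed, $\nabla\ell_t(\hat\theta_t)=0$, and $E_t\nabla\ell_t(\theta)$ is proportional to $\int\nabla(e^{-\ell_t})\,d\theta=0$. Therefore

$$b_t=-J_t(\vartheta)^{-1}\sum_{s=0}^tX_s'\,E_t\zeta_s.$$

On $G_t$ and for $\vartheta\in B_t$, (8.4) gives $|E_t\zeta_s|\le Ch_s$. So

$$|X_{t+1}b_t|\le CA_t(\vartheta)\qquad\text{on }G_t,\text{ for every }\vartheta\in B_t.\tag{8.6}$$

*Step 4. A bound on every path.* Fix $\vartheta$ with $|\vartheta|\le R+K$. Write $J_t=J_t(\vartheta)$ and $X=X_{t+1}$. For one constant $c$, we have $J_t\ge cH_t$ and $J_{t+1}\ge J_t+cX'X$. In particular $XJ_t^{-1}X'\le c^{-1}I$. By the Woodbury identity,

$$J_t^{-1}-J_{t+1}^{-1}\ge J_t^{-1}X'\big(c^{-1}I+XJ_t^{-1}X'\big)^{-1}XJ_t^{-1}\ge\frac c2\,J_t^{-1}X'XJ_t^{-1}.$$

Multiply by $X_s$ on the left and $X_s'$ on the right, take traces, and sum over $t\ge s$. The sum telescopes:

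$$\sum_{t\ge s}\|X_{t+1}J_t^{-1}X_s'\|^2\le\frac2c\operatorname{tr}\big(X_sJ_s^{-1}X_s'\big)\le Ch_s.$$

By Minkowski's inequality and lemma 4,

$$\Big(\sum_{t\ge0}A_t(\vartheta)^2\Big)^{1/2}\le C\sum_{s\ge0}h_s^{3/2}\le C.\tag{8.7}$$

*Step 5. Choosing $\vartheta$.* Inequality (8.6) needs a point close to $\hat\theta_t$, while (8.7) needs a point that does not change with $t$. The true parameter, drawn from the prior, serves both purposes. Square (8.6) and integrate $\vartheta$ over $B_t$ against the posterior. This gives

$$1_{G_t}|X_{t+1}b_t|^2\le C\,E_t\big[A_t(\theta)^2\,1_{\{|\theta|\le R+K\}}\big].$$

Take expectations, sum over $t$, and apply (8.7) with $\vartheta=\theta$. Together with (8.5) and lemma 4, this yields

$$E\sum_{t\ge0}1_{G_t}|\Delta_t|^2\le C.\tag{8.8}$$

*Step 6. Likelihood ratios.* Let $\tilde P$ use the Maximum Likelihood forecasts before the first $t$ with $|\hat\theta_t|>R$, and the forecasts of $P^0$ from then on. On $G_t$ the Maximum Likelihood forecast is bounded away from zero, so the relative entropy of the forecast of $P^0$ with respect to it is at most $C|\Delta_t|^2$. By (8.8) and the chain rule, the relative entropy of $P^0$ with respect to $\tilde P$ on $\Im_n$ is at most a constant $C_R$, for every $n$.

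Let $F_n=\{\max_{t\le n}P^0_t/\tilde P_t>e^a\}$, where $a>0$. The maximal inequality gives $\tilde P(F_n)\le e^{-a}$. Relative entropy does not increase when only the occurrence of $F_n$ is observed, so $aP^0(F_n)-\log2\le C_R$. The maximal inequality also gives $P^0(\sup_tQ_t/P^0_t>e^a)\le e^{-a}$. With (8.3),

$$P^0\Big(\inf_tP^{ML}_t/Q_t<e^{-2a}\Big)\le\frac{C_0}R+\frac{C_R+\log2}a+e^{-a}.$$

Taking first $R$ and then $a$ large proves (4.1) for $P^0$.

Let $\nu_0$ be the prior of $P^0$. For any prior $\nu$ with a density, any event $F$ and any $M>0$,

$$P^B(F)\le MP^0(F)+\nu\big(d\nu/d\nu_0>M\big).$$

So (4.1) holds for $P^B$ as well. Letting $\varepsilon\to0$ shows that $\{\inf_tP^{ML}_t/Q_t=0\}$ is $P^B$-null. Hence it is $P^\theta$-null for almost all $\theta$. ∎

**Proof of proposition 2:** Work under the joint law of the previous proof. By (8.3), $\hat\theta_t$ is almost surely bounded. By (8.4), $E_t|\theta-\hat\theta_t|^2=O(1/\lambda_t)$. So, on $\{\lambda_t\to\infty\}$, both $E_t\theta-\hat\theta_t$ and the posterior variance tend to zero.

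By martingale convergence, the posterior mean and variance converge to the mean and variance of $\theta$ given the whole path. On $\{\lambda_t\to\infty\}$ this variance is zero, so $\theta=\lim E_t\theta=\lim\hat\theta_t$ almost surely. Fubini's theorem completes the proof. ∎

In the remaining proofs, $\mu$ is a finite measure on $\Theta$ with a positive, locally Lipschitz density. Such a measure can be built with a partition of unity. Since $\Theta$ is embedded, it coincides with its closure in a neighborhood of each of its points.

The first part of the next lemma is the usual self-normalized bound (Lai and Wei (1982); Abbasi-Yadkori, Pál and Szepesvári (2011)).

**Lemma 5.** *Fix an environment and $\theta\in\Theta$. $P^\theta$-almost surely on $\{\lambda_t/\log^2t\to\infty\}$, there are $c$ and $C$ such that, for all large $t$:*

*(a) $|\nabla\ell_t(\theta)\cdot v|\le C\sqrt{\log t}\,|v|_t$ for all $v\in\Re^N$;*

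*(b) $\ell_t(\theta+v)-\ell_t(\theta)\ge c\log^2t$ whenever $|v|_t\ge\log t$.*

*In particular, $|\hat\theta_t-\theta|_t<\log t$ for large $t$, and $\hat\theta_t\to\theta$.*

**Proof:** Let $S_t=\sum_{s=1}^tX_s'\nabla\varphi_{y_s}(X_s\theta)$. The vectors $\nabla\varphi_{y_s}(X_s\theta)$ have conditional mean zero and norm at most some constant $B$. By Hoeffding's lemma, $\exp\big(v\cdot S_t-B^2v'(H_t-I)v/2\big)$ is a supermartingale for each $v$. Integrating $v$ against the centered normal law with covariance $B^{-2}I$ shows that

$$(\det H_t)^{-1/2}\exp\big(S_t'H_t^{-1}S_t/2B^2\big)$$

is a positive supermartingale. So it is almost surely bounded. Since $\det H_t\le(1+t)^N$, (a) follows.

If $|v|_t=\log t$ and $t$ is large, then $|v|\le1$, and

$$\ell_t(\theta+v)-\ell_t(\theta)\ge c|v|_t^2-C\sqrt{\log t}\,|v|_t.$$

This proves (b) when $|v|_t=\log t$. Convexity extends it to $|v|_t\ge\log t$. ∎

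**Proof of proposition 3:** Fix $\theta$ and a path on which (5.1) and the conclusions of lemma 5 hold. Choose $\varepsilon\in(0,1/4]$ such that $\lambda_t\ge t^{1/2+\varepsilon}$ for large $t$. Constants may depend on $\theta$ and on the path.

Within distance $1/t$ of $\theta$ we have $\ell_t\le\ell_t(\theta)+C$, and this ball has $\mu$-measure at least $ct^{-k}$. By lemma 5(b), the posterior probability of $\{\theta':|\theta'-\theta|_t\ge\log t\}$ is at most $Ct^ke^{-c\log^2t}=O(1/t)$.

Let $\hat\theta_t$ be any minimizer. For large $t$ it belongs to $\Theta$. In a neighborhood of fixed size, $\Theta$ is a graph over its tangent space at $\hat\theta_t$. That is, its points are $\hat\theta_t+v$ with $v=u+\chi(u)$, where $u$ is tangent, $\chi(u)$ is normal, $|\chi(u)|\le C|u|^2$ and $\|D\chi(u)\|\le C|u|$. If $|u|^2\le9\lambda_t^{-1}\log^2t$, then

$$|v|=O(t^{-1/4}\log t),\qquad|\chi(u)|_t\le\sqrt{1+t}\,|\chi(u)|=O(t^{-\varepsilon}\log^2t).\tag{8.9}$$

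Let $U_t$ be the set of tangent vectors with $|u|_t\le3\log t$. Then (8.9) holds on $U_t$.

If $\theta'\in\Theta$ and $|\theta'-\theta|_t<\log t$, then $|v|_t<2\log t$. Since $|u|\le|v|$, (8.9) applies and gives $u\in U_t$. So the graph over $U_t$ has posterior probability $1-O(1/t)$.

Let $J=\nabla^2\ell_t(\hat\theta_t)$. The Hessian of $\ell_t$ is everywhere at most $CH_t$. So lemma 5 gives $|\nabla\ell_t(\hat\theta_t)\cdot\chi(u)|\le C\log t\,|\chi(u)|_t$. The first-order condition gives $\nabla\ell_t(\hat\theta_t)\cdot u=0$. The third-order Taylor remainder is at most $C\sum_s|X_sv|^3\le C|v|\,|v|_t^2$. By (8.9), uniformly on $U_t$,

$$\ell_t(\hat\theta_t+v)-\ell_t(\hat\theta_t)=\tfrac12u'Ju+O(t^{-\varepsilon}\log^3t).$$

The density of $\mu$ in the coordinate $u$ is constant up to a factor $1+O(|u|)$. Hence, conditional on $U_t$, the posterior density of $u$ is an even density times $1+O(t^{-\varepsilon}\log^3t)$. The set $U_t$ is symmetric. So the conditional mean $\bar v$ of $v$ satisfies $|\bar v|_t=O(t^{-\varepsilon}\log^4t)$.

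By (8.1), $|X_{t+1}\bar v|\le h_{t+1}^{1/2}|\bar v|_t$ and $|X_{t+1}v|^2\le h_{t+1}^{1/2}|v|_t|v|$. So (8.2) gives

$$|\Delta_t|\le Ch_{t+1}^{1/2}\,t^{-\varepsilon}\log^4t+C/t.$$

This bound holds for every minimizer, and therefore for averages of their forecasts. By lemma 4, the sum of $h_{t+1}$ over $2^n\le t<2^{n+1}$ is $O(n)$. Hence $\sum_t|\Delta_t|^2<\infty$.

Since $\hat\theta_t\to\theta$, the Maximum Likelihood forecasts are bounded away from zero. By (3.1) and lemma 3, for almost all $\theta$, the ratio $P^{ML}_t/P^0_t$ has a positive limit $P^\theta$-almost surely on (5.1). Lemma 2, applied to $P^0$, completes the proof. ∎

**Proof of proposition 4:** I use only matrices whose first row is a vector $x\in\Re^N$ with $|x|\le1$ and whose other rows are zero. Call $x$ the regressor. For $\eta\in\Re$, let $\pi(\eta)=p(\eta,0,\dots,0)$ and $\psi_j=-\log\pi_j$. Let

$$\iota(\eta)=\sum_j\pi_j(\eta)\psi_j''(\eta)=\sum_j\pi_j(\eta)\psi_j'(\eta)^2>0.$$

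In particular, $\pi'(\eta)\neq0$. For $a\in\Theta$, let $\Pi_a$ be the orthogonal projection on the normal space of $\Theta$ at $a$. For $a\notin\Theta$, let $\Pi_a=0$.

*Step 1. The environment.* Group the periods into rounds of length $N$. In an *ordinary* round the regressors are the coordinate vectors $e_1,\dots,e_N$, in this order.

Let $n_0=4$ and $n_r=n_{r-1}^8$. Group the rounds into stages, with stage $r$ ending at round $2n_r^2$. So $2n_r^{1/4}$ rounds precede stage $r\ge1$. Let $d_r=\lceil\log\log(r+2)\rceil$. Stage $r\ge1$ is *active* if the last $d_r$ states of stage $r-1$ are all equal to $1$. In stage $0$ and in inactive stages, all rounds are ordinary. An active stage, with $n=n_r$, has three parts.

1. First come $n$ ordinary rounds. Let $a$ be a Maximum Likelihood estimate at their end.
2. Next come $n^2$ rounds in which the regressor is always $x=\Pi_ae_i$, where $i\equiv r\pmod N$.
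3. The remaining rounds are ordinary.

At any time, the number of non-ordinary rounds is at most twice the square of the number of completed ordinary rounds. Each ordinary round adds $I$ to $H_t$. This proves (i). Strong consistency follows from lemma 5.

*Step 2. Efficiency.* Fix $\theta\in\Theta$. Let $\mathcal T$ be the tangent space at $\theta$, and let $D$ be the diagonal matrix with entries $\iota(\theta_1),\dots,\iota(\theta_N)$. Under $P^\theta$, every state has conditional probability at least some $c_0>0$. So stage $r$ is active with probability at most $(1-c_0)^{d_r}$, which tends to zero.

If $t$ is in stage $r$ and stages $r-1$ and $r$ are inactive, then only $O(t^{1/8})$ of the first $t$ periods are non-ordinary. This event has probability tending to one. By the martingale central limit theorem and law of large numbers, uniformly for bounded $w\in\Re^N$,

$$\ell_t(\theta+w/\sqrt t)-\ell_t(\theta)=-Z_t\cdot w+\frac{w'Dw}{2N}+o_P(1),$$

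where $Z_t$ converges in distribution to the centered normal law with covariance $D/N$. This is local asymptotic normality, and the Fisher information is the restriction of the quadratic form $D/N$ to $\mathcal T$.

By convexity, $\sqrt t(\hat\theta_t-\theta)$ is bounded in probability. The sets $\sqrt t(\Theta-\theta)$ converge locally to $\mathcal T$. So $\sqrt t(\hat\theta_t-\theta)$ differs by $o_P(1)$ from the minimizer of the quadratic above on $\mathcal T$. This proves (ii).

*Step 3. A limit problem.* Now let $\theta$ be curved, with local parametrization $\Phi$. For some $i$, the quadratic form on $\mathcal T$ given by

$$q\big(D\Phi(0)u\big)=\tfrac12(\Pi_\theta e_i)\cdot D^2\Phi(0)(u,u)$$

is not zero. Fix this $i$ and consider only stages $r\equiv i\pmod N$.

By Taylor's formula, $|\Pi_a(\theta'-a)|\le C|\theta'-a|^2$ for $a,\theta'\in\Theta$ near $\theta$. Moreover, if $n\to\infty$, $a\to\theta$ and $\sqrt n(\theta'-a)\to w$, with $a,\theta'\in\Theta$, then

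$$w\in\mathcal T\qquad\text{and}\qquad n\,(\Pi_ae_i)\cdot(\theta'-a)\to q(w).\tag{8.10}$$

Let $\kappa=N\iota\big((\Pi_\theta e_i)\cdot\theta\big)$, and define

$$F(w)=-w'Dw+W_*q(w)-\tfrac\kappa2q(w)^2,\qquad w\in\mathcal T.$$

Choose the number $W_*$ so that $F$ takes a positive value. The function $F$ is even, vanishes at zero, and tends to $-\infty$. So it has a maximizer $w^*$ with a positive coordinate, say $\gamma=w^*_l>0$.

For $\varepsilon>0$, let $F_\varepsilon(w)=F(w)+\varepsilon w_l$. Comparison with $w^*$ shows that every maximizer of $F_\varepsilon$ has $w_l\ge\gamma$. By symmetry, the mean of $w_l$ under the density on $\mathcal T$ proportional to $e^{F_\varepsilon}$ tends to zero with $\varepsilon$. Fix $\varepsilon$ so that this mean is less than $\gamma/2$.

*Step 4. When the forecasts disagree.* Consider an active stage $r$, with $n=n_r$. Let $t_1$ be the last period of its first part. Let $t_2$ be the last period of the first $n$ rounds of its third part. Let $t_2\le t<t_2+Nn$. For $\theta'\in\Re^N$, put $w=\sqrt n(\theta'-a)$ and $z=n\,x\cdot(\theta'-a)$, and write

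$$\Lambda=\ell_t(a)-\ell_t(\theta')=\Lambda^0(w)+\Lambda^1(w)+\Lambda^2(z).$$

Here $\Lambda^0$ comes from $\ell_0$ and the earlier stages, $\Lambda^1$ from the ordinary periods of stage $r$ up to $t$, and $\Lambda^2$ from the second part of stage $r$. The three functions are concave and vanish at zero. When $a$, $w$ and $z$ are bounded, $\Lambda^0(w)=O(n^{-1/4})$ and

$$\Lambda^1(w)=V_t\cdot w-\tfrac12w'\Gamma_tw+O(n^{-1/2}),\qquad\Lambda^2(z)=Wz-\tfrac12\hat\kappa z^2+O(n^{-1}).$$

With $x_s$ denoting the regressor of period $s$, the coefficients are

$$V_t=-\frac1{\sqrt n}\sum\psi_{y_s}'(x_s\cdot a)x_s,\qquad\Gamma_t=\frac1n\sum\psi_{y_s}''(x_s\cdot a)x_sx_s',$$

$$W=-\frac1n\sum\psi_{y_s}'(x\cdot a),\qquad\hat\kappa=\frac1{n^2}\sum\psi_{y_s}''(x\cdot a).$$

The first two sums run over the periods that define $\Lambda^1$, and the last two over those that define $\Lambda^2$. Consider the conditions

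$$|a-\theta|\le n^{-1/4},\qquad\max\big\{|V_t-\varepsilon e_l|,\ \|\Gamma_t-2D\|,\ |W-W_*|,\ |\hat\kappa-\kappa|\big\}\le\alpha.\tag{8.11}$$

I claim that there is $\alpha>0$ such that, for all large $r$, (8.11) and $x_{t+1}=e_l$ imply

$$|\Delta_t|\ge\frac{\gamma\,|\pi'(\theta_l)|}{4\sqrt n}.\tag{8.12}$$

If not, there is a sequence of histories with $\alpha\to0$ and $r\to\infty$ on which (8.11) holds, $x_{t+1}=e_l$, and (8.12) fails. Along this sequence, locally uniformly,

$$\Lambda^0(w)+\Lambda^1(w)\to\varepsilon w_l-w'Dw,\qquad\Lambda^2(z)\to W_*z-\tfrac\kappa2z^2.$$

Both limits are strictly concave quadratics. By concavity, eventually $\Lambda^0+\Lambda^1\le C-|w|$ on all of $\Re^N$, and $\Lambda^2\le C$ on all of $\Re$. Hence

$$\Lambda\le C-|w|.\tag{8.13}$$

By (8.10), $\Lambda\to F_\varepsilon(w)$ along any sequence of points of $\Theta$ whose rescaled coordinates converge to $w$. Every $w\in\mathcal T$ is such a limit.

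At a Maximum Likelihood estimate, $\Lambda\ge0$. So its rescaled coordinate $\hat w$ is bounded, by (8.13), and every limit point of $\hat w$ maximizes $F_\varepsilon$. Thus $\hat w_l\ge\gamma-o(1)$, uniformly over the minimizers of $\ell_t$.

Let $\mu_n$ be $n^{k/2}$ times the image of $\mu$ under $\theta'\mapsto w$. These measures converge, against continuous functions with compact support, to a positive multiple of Lebesgue measure on $\mathcal T$. Because $\mu$ is finite and its density is bounded near $\theta$, we have $\mu_n(|w|\le R)\le CR^k$ for all $R$. With (8.13), this controls the tails. So the first two posterior moments of $w$ converge to those of the density proportional to $e^{F_\varepsilon}$. In particular, $E_tw_l<\gamma/2$ eventually.

By (8.2),

$$\sqrt n\,\Delta_t=\pi'(\theta_l)\,(E_tw_l-\hat w_l)+o(1),$$

where $\hat w_l$ is replaced by an average if there are ties. So (8.12) holds eventually. This contradiction proves the claim. Fix such an $\alpha$.

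*Step 5. Disagreement has probability bounded below.* For $\delta\in(0,1)$, let $\mathcal E_r$ be the event that stage $r$ is active and (8.11) holds for all $t$ with $t_2\le t<t_2+N\lfloor\delta n\rfloor$. I show that there are $\delta$ and $c>0$ such that, for large $r$, $\mathcal E_r$ has $P^\theta$-probability at least $c$, conditional on any history of the earlier stages that makes stage $r$ active.

The rounds of the first part are i.i.d. With probability at least $1/2$, their score at $\theta$, divided by $\sqrt n$, is bounded by a constant, and their Hessian at $\theta$, divided by $n$, is within $n^{-1/4}$ of $D$. On this event the convex function

$$w\mapsto\ell_{t_1}(\theta+w/\sqrt n)-\ell_{t_1}(\theta)$$

is positive on a sphere of fixed radius $M$, since the earlier stages contribute only $O(n^{-1/4})$. So $|a-\theta|\le M/\sqrt n$. It follows that $a\in\Theta$, and that the first part contributes a bounded vector to $V_t$ and $D+o(1)$ to $\Gamma_t$. Condition on any such history up to $t_1$. The following estimates are uniform over these histories.

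The variable $W$ is $1/n$ times a sum of $Nn^2$ bounded i.i.d. terms. Each term has mean of order $|x\cdot(\theta-a)|\le C|\theta-a|^2=O(1/n)$. So $W$ has bounded mean, and its variance tends to $\kappa$. By the Berry–Esseen theorem, $|W-W_*|\le\alpha$ with probability bounded away from zero.

Independently, the first $n$ rounds of the third part add to $V_{t_2}$ a vector with independent coordinates, bounded mean and covariance tending to $D$. By the same theorem, $|V_{t_2}-\varepsilon e_l|\le\alpha/2$ with probability bounded away from zero. Also, $\hat\kappa\to\kappa$ and $\Gamma_{t_2}\to2D$ in probability.

During the next $\lfloor\delta n\rfloor$ rounds, $\Gamma_t$ changes by at most $C\delta$. The vector $V_t$ changes by a drift of size at most $C\delta$ plus a martingale with variance at most $C\delta$. By Kolmogorov's inequality, if $\delta$ is small, both changes stay below $\alpha/2$ with conditional probability at least $1/2$. This proves the assertion.

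*Step 6. Conclusion.* Let $\mathcal G_r$ be the $\sigma$-algebra of the history just before the last $d_r$ periods of stage $r-1$. For large $r\equiv i\pmod N$, we have $\mathcal E_r\in\mathcal G_{r+1}$ and

$$P^\theta(\mathcal E_r\mid\mathcal G_r)\ge c\,c_0^{d_r}.$$

These lower bounds decay like a power of $1/\log r$, so their sum is infinite. By the conditional Borel–Cantelli lemma, infinitely many of the events $\mathcal E_r$ occur, $P^\theta$-almost surely.

Each of them yields $\lfloor\delta n_r\rfloor$ periods that satisfy (8.12). Hence $\sum_t|\Delta_t|^2=\infty$ $P^\theta$-almost surely, for every curved $\theta$. By (3.1) and lemma 3, $P^{ML}_t/P^0_t\to0$ $P^\theta$-almost surely, for almost all curved $\theta$. By lemma 2, $P^0_t/P^B_t$ is $P^\theta$-almost surely bounded for almost all $\theta$. This proves (iii). ∎
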